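# On the Number of Undamped Newton Steps for the Augmented Lagrangian with One Curved Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method with unit steps for minimizing the Augmented Lagrangian (AL) with a large penalty parameter $k$. The problem has one equality constraint and $\mathcal C^3$ data, and satisfies the standard second-order optimality conditions and a generic curvature condition. The largest ball of convergence has radius of order $1/k$. We show that the method nevertheless converges from a fraction of the $\delta$-neighbourhood of the solution that tends to one when first $k\to\infty$ and then $\delta\to0$. In this limit the number of steps from a uniformly distributed starting point, divided by $\ln k/\ln(1/\delta)$, has an explicit distribution. It does not depend on the objective function, the constraint or the dimension.

**Keywords:** Augmented Lagrangian; Newton's method; Primal-dual system; Ill-conditioning; Tent map

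**Mathematics Subject Classifications:** 90C30; 49M15; 37N40

## 1 Introduction

Each step of the multipliers method of Hestenes [4] and Powell [8] requires a minimizer of the Augmented Lagrangian. A large penalty parameter $k$ makes the multiplier update accurate and the minimization ill-conditioned. Polyak [7] motivates his Primal-Dual AL method by the fact that the area where Newton's method for the AL is well defined shrinks as $k$ grows. He applies Newton's method to an equivalent primal-dual system instead.

The closest earlier results concern such shrinking areas. Villalobos, Tapia and Zhang [10] compare the radii of convergence of Newton's method for a barrier function and for its primal-dual system. Gould [3] and Wright [11] prove fast convergence of penalty and barrier methods from points near the trajectory of minimizers. Möller [6] examines Newton directions and singular Hessians in examples with narrow valleys.

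We ask what happens outside the shrinking area. *Does the undamped Newton method still find the AL minimizer from a fixed distance when $k$ is very large, and how many steps does it take?* We know of no earlier answer.

We answer the question for one constraint, under the second-order and curvature conditions of section 2. The method converges from most points of a small neighbourhood of radius $\delta$. When $k\to\infty$ and then $\delta\to0$, the number of steps is asymptotically distributed as

$$\frac{\ln k}{\ln(1/\delta)}\,W,\qquad W=E_0+\frac{E_1}{U_1}+\frac{E_2}{U_1U_2}+\cdots. \tag{1}$$

Here all the variables are independent, the $E_j$ are exponential with mean one, and the $U_j$ are uniform on $[1,2]$. The mean of $W$ is $(1-\ln2)^{-1}\approx3.26$.

Newton's method for the primal-dual system finds the same minimizer in at most $\log_2(\ln k/\ln(1/\delta))+O(1)$ steps. So in this setting the primal method keeps almost all of the neighbourhood, but needs exponentially more steps.

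The mechanism is chaotic. For long periods the tangential error hardly changes, while $-\ln|c(x)|$ follows a tent map. Progress is made only when the tent orbit falls into a short interval.

Chaos in Newton iterations is a familiar subject (see [9]). The map $h\mapsto h^2+a/h^2$, which appears below, is studied for small $a$ in complex dynamics [2]. Limit laws for the time and place at which an orbit hits a small set are known in ergodic theory [5,12]. Lemma 4.1 is a quantitative statement of that kind, which we prove directly. We also use the standard idea of shadowing an orbit backwards.

Section 2 contains the assumptions. In section 3 we analyse one Newton step, and in section 4 we prove the limit law. Section 5 discusses its scope.

## 2 The problem and the assumptions

Let $n\ge2$ and let $f,c:\mathbb R^n\to\mathbb R$ be three times continuously differentiable. We consider

$$\text{(P)}\qquad \min\{f(x)\mid c(x)=0\},$$

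with Lagrangian $L(x,\lambda)=f(x)-\lambda c(x)$. The pair $y^*=(x^*,\lambda^*)$ satisfies the standard second-order optimality conditions

$$\begin{gathered}c(x^*)=0,\qquad\nabla_xL(y^*)=0,\qquad\nabla c(x^*)\ne0,\\ (\nabla^2_{xx}L(y^*)v,v)>0\quad\text{for all }v\ne0\text{ with }(\nabla c(x^*),v)=0.\end{gathered} \tag{2}$$

We also assume the curvature condition

$$\det\nabla^2c(x^*)\ne0,\qquad\big(\nabla^2c(x^*)^{-1}\nabla c(x^*),\nabla c(x^*)\big)\ne0. \tag{3}$$

It holds for an open dense set of values of $\nabla c(x^*)$ and $\nabla^2c(x^*)$. It follows from (2) when $\nabla^2c(x^*)$ is definite, but no convexity is required.

We fix an arbitrary $\lambda\in\mathbb R$. The AL and its Newton map are

$$\mathcal L(x)=f(x)-\lambda c(x)+\frac k2c^2(x),\qquad\mathcal N(x)=x-\nabla^2\mathcal L(x)^{-1}\nabla\mathcal L(x).$$

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm, and put $\Omega_\delta(x^*)=\{x:\|x-x^*\|\le\delta\}$.

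Throughout, $\delta$ is small and $k$ is large in terms of $\delta$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, are independent of both. The symbol $o(1)$ refers to the limit in which first $k\to\infty$ and then $\delta\to0$.

## 3 Augmented Lagrangian and Newton's method

The stationary points of $\mathcal L$ are given by the primal-dual system

$$\nabla_xL(\hat x,\hat\lambda)=0,\qquad c(\hat x)+k^{-1}(\hat\lambda-\lambda)=0. \tag{4}$$

By (2) and the implicit function theorem, it has a solution $\hat y=(\hat x,\hat\lambda)=y^*+O(1/k)$. By the Debreu lemma [1], $\nabla^2\mathcal L(\hat x)$ is positive definite uniformly in large $k$, so $\hat x$ is a local minimizer. Since $\nabla^2\mathcal L$ has a local Lipschitz constant $O(k)$,

$$\|\mathcal N(x)-\hat x\|\le Ck\|x-\hat x\|^2\quad\text{for }\|x-\hat x\|\le(Ck)^{-1}. \tag{5}$$

We define the number of Newton steps by

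$$N_k(x)=\min\{s:\|\mathcal N^s(x)-\hat x\|\le k^{-2}\},$$

and put $N_k(x)=\infty$ if the method breaks down first or never reaches this accuracy. By (5), the method converges to $\hat x$ exactly when $N_k(x)<\infty$. A constant factor in the tolerance changes $N_k$ by at most one.

**Remark 1.** Near $y^*$ the Jacobian of (4) is Lipschitz and has a bounded inverse, uniformly in large $k$ [7, Lemma 4.3]. Newton's method for (4) therefore satisfies $\|y_+-\hat y\|\le C\|y-\hat y\|^2$. Started at $x\in\Omega_\delta(x^*)$ with the least squares multiplier, it reaches the accuracy $k^{-2}$ in at most $\log_2(\ln k/\ln(1/\delta))+O(1)$ steps.

We now choose coordinates. Replacing $(c,\lambda,k)$ by $(ac,\lambda/a,k/a^2)$ leaves $\mathcal L$ unchanged, so we may assume that the scalar product in (3) equals $3/2$. By simultaneous diagonalization on the tangent space, there are linear coordinates $(p,w)\in\mathbb R^{n-1}\times\mathbb R$ in which

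$$\nabla c(x^*)=(0,1),\qquad\nabla^2c(x^*)=\operatorname{diag}(B,2/3),\qquad\nabla^2_{pp}L(y^*)=I.$$

Here $B=\operatorname{diag}(b_i)$ is nonsingular. We place the origin at $\hat x$ and put $F=L(\cdot,\hat\lambda)$ and $h=c-c(\hat x)$. Then

$$\mathcal L=F+\frac k2h^2+\text{const},\qquad\nabla F(\hat x)=0.$$

We use $(p,h)$ as local coordinates and write

$$z=kh,\qquad\zeta=1+|z|,\qquad r=|p|+|h|+k^{-1},\qquad\sigma=|h|+r/\zeta.$$

Note that $w=h+O(r^2)$ and $1/k\le2\sigma$.

**Lemma 3.1.** *Let (2) and (3) hold. There is $z_0\in(0,1)$ such that, for small $r$ and $|z|\notin[z_0,1/z_0]$, the point $(p_+,h_+)=\mathcal N(p,h)$ is defined and*

$$p_+=zB(I+zB)^{-1}p+O(r\sigma+|h|/\zeta), \tag{6}$$

$$h_+=X+Y+O(\sigma^3+r/k). \tag{7}$$

*Here, with $d_0=(I+zB)^{-1}p$,*

$$X=h^2(1+O(r)),\qquad Y=\tfrac12(Bd_0,d_0)+O\big(r(r^2+|h|)/\zeta^2\big). \tag{8}$$

*If $\beta=\sigma+r/|z|$ is also small, then, with the same $X$ and $Y$,*

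$$\left|\det\frac{\partial(p_+,h_+)}{\partial(p,h)}\right|=\frac{2|X-Y|+O(\beta\sigma^2)}{|h|}\prod_i\left|\frac{zb_i}{1+zb_i}\right|. \tag{9}$$

*Proof.* Put $g=\nabla h(x)$, $G=\nabla^2h(x)$ and $\gamma=(G^{-1}g,g)^{-1}=2/3+O(r)$. Let $Z$ be the $n\times(n-1)$ matrix with upper block $I$ and $Z^Tg=0$. The matrix $S=(Z,\ \gamma G^{-1}g)$ satisfies

$$S=I+O(r),\qquad S^Tg=(0,1),\qquad S^TGS=\operatorname{diag}(B_x,\gamma),\qquad B_x=B+O(r).$$

With $H_x=Z^T\nabla^2FZ=I+O(r)$ we have

$$S^T\nabla^2\mathcal L\,S=\begin{pmatrix}H_x+zB_x&O(1)\\O(1)&k(1+\gamma h)+O(1)\end{pmatrix},\qquad S^T\nabla\mathcal L=\begin{pmatrix}p+O(r^2+|h|)\\z+O(r)\end{pmatrix}. \tag{10}$$

Choose $z_0$ so that $(I+zB)^{-1}=O(1/\zeta)$ for the permitted $z$. Then $H_x+zB_x=(I+zB)(I+O(r))$, and its Schur complement is $k(1+\gamma h)+O(1)$. Hence the Hessian is nonsingular. Write the Newton direction as $\Delta=S(d,\eta)$. Block elimination gives

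$$\eta=-\frac h{1+\gamma h}+O(r/k),\qquad d=-d_0+O\big((r^2+|h|)/\zeta\big),\qquad\Delta=O(\sigma).$$

Since $p_+=p+d+O(r|\eta|)$, we obtain (6). Taylor's formula gives

$$h_+=h+\eta+\tfrac12\gamma\eta^2+\tfrac12(B_xd,d)+O(\sigma^3).$$

This proves (7) and (8) with $X=\frac32\gamma h^2$ and $Y=\frac12(B_xd,d)$.

Differentiating the Newton equation shows that $\mathcal N'(x)=-(\nabla^2\mathcal L)^{-1}R$, where

$$R=\nabla^3F[\Delta]+z\nabla^3h[\Delta]+k\big(\eta G+g(G\Delta)^T+(G\Delta)g^T\big).$$

The first two terms are $O(\zeta\sigma)=O(\beta|z|)$, and $\eta=-h(1+O(\beta))$. Therefore

$$k^{-1}S^TRS=\begin{pmatrix}-hB_x&B_xd\\(B_xd)^T&-3\gamma h\end{pmatrix}+O(\beta|h|).$$

The Schur complement of the upper block is $-2h^{-1}(X-Y+O(\beta\sigma^2))$. Thus

$$|\det S^TRS|=k|z|^{n-1}|\det B_x|\,|h|^{-1}\big(2|X-Y|+O(\beta\sigma^2)\big).$$

Since $B_x^{-1}H_x=B^{-1}+O(r)$, the matrix in (10) has determinant

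$$k\det B_x\,\det(zI+B^{-1})\,(1+O(\sigma)).$$

We divide the two determinants. Passing from $(p,w)$ to $(p,h)$ contributes the factor $\partial_wh(x_+)/\partial_wh(x)=1+O(\sigma)$, and (9) follows. □

**Remark 2.** Formula (10) holds for all $z$. At $p=0$, $z=-2/b_1$, its first diagonal entry is $-1+O(1/k)$. So $\nabla^2\mathcal L$ is singular somewhere within $O(1/k)$ of $\hat x$, and the order of the radius in (5) cannot be improved.

## 4 Undamped Newton Augmented Lagrangian method

We introduce the logarithmic quantities

$$K=\ln k,\qquad T_*=\ln(1/\delta),\qquad A=-\ln|h|,\qquad T=T(p)=-\tfrac12\ln|Q(p)|,$$

where $Q(p)=\frac12(B^{-1}p,p)$. The leading terms of Lemma 3.1 define the *model map*

$$\mathcal M(p,h)=\begin{cases}(p,\ h^2),&A\le(K+T)/2&\text{(type 1)},\\(p,\ Q(p)/z^2),&(K+T)/2<A\le K&\text{(type 2)},\\(zBp,\ Q(Bp)),&A>K&\text{(type 3)}.\end{cases} \tag{11}$$

Steps of types 1 and 2 keep $T$ fixed and apply to $A$ the tent map

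$$A\mapsto2\min\{A,\ K+T-A\}.$$

We call a step of type 3 a *jump*. The jumps divide a model orbit into *stages* $j=0,1,\dots$, each ending with a jump. In stage $j$ the vector $p$ is a multiple of $B^jp^0$, and $T$ has a constant value $T_j$, the *level*. The jump ending this stage acts by

$$A_+=2(T+\kappa_j),\qquad T_+=T+\kappa_j+A-K,\qquad\kappa_j=T(B^{j+1}p^0)-T(B^jp^0). \tag{12}$$

We stop the model orbit when its level first exceeds $K/2$, and denote its number of steps by $m$.

In each orthant we use the coordinates $\xi=(\ln|p_1|,\dots,\ln|p_{n-1}|,\ln|h|)$. In these coordinates each branch of (11) is injective and has Jacobian determinant $\pm2$. Types 1 and 2 are triangular, and type 3 is the shear $(p,h)\mapsto(zBp,h)$ followed by the formula of type 2.

Next we simplify the starting distribution. Put

$$\chi(p)=\inf_{j\ge0}\frac{|Q(B^jp)|}{|B^jp|^2}.$$

The ratio $Q(B^jp)/|B^jp|^2$ is the mean of the numbers $1/(2b_i)$ with weights $b_i^{2j}p_i^2$. It is Lipschitz in $\xi$, uniformly in $j$. For almost every $p$, each of these ratios and their limit are nonzero. Hence $\chi$ is Lipschitz in $\xi$ and positive almost everywhere.

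Let $\omega=(\ln|p_i/p_1|)_{i\ge2}$. The change of variables $\xi\mapsto(\omega,T,A)$ preserves volume. If $x$ is uniform in $\Omega_\delta(x^*)$, then the law of $(p,h)/\delta$ tends in total variation to a fixed uniform law. So the law of $(\omega,T-T_*,A-T_*)$ tends to a fixed absolutely continuous law. The latter can be approximated in total variation by finite mixtures of uniform laws on closed boxes, each in one orthant, on which $\chi>0$.

It is therefore enough to prove the limit law when $(\omega,T-T_*,A-T_*)$ is uniform on one such box. We fix the box and allow constants to depend on it. Along the model orbits we then have

$$|\kappa_j|\le C,\qquad|p|\asymp e^{-T},\qquad\min_i|p_i|\ge C^{-j-1}|p|\ \text{ in stage }j. \tag{13}$$

The first lemma concerns the inverse branches of the tent map. Let $0<\epsilon\le1/3$ and $a_0\in(\epsilon,1]$. Let $a_{s+1}$ equal $a_s/2$ or $1-a_s/2$, according to independent fair coin tosses. Let $\tau$ be the first $s$ with $a_s\le2\epsilon$, so that $a_\tau/\epsilon\in(1,2]$.

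**Lemma 4.1.** *Let $\epsilon\le1/20$ and $a_0\ge1/6$, and let $\varphi$ be a function on $(1,2]$ with $V=\sup|\varphi|+\operatorname{Var}\varphi<\infty$. Uniformly for $\theta\ge0$ in a bounded set,*

$$\mathbb E\big[e^{-\theta\epsilon\tau}\varphi(a_\tau/\epsilon)\big]=\frac1{1+\theta}\int_1^2\varphi+O\big(V\epsilon\ln(1/\epsilon)\big).$$

*Proof.* Put $\ell=\lceil\log_2(1/\epsilon)\rceil$. From $a_s>2\epsilon$, a run of at most $\ell$ halvings stops the chain, and this run has probability at least $\epsilon/a_s$. Hence

$$\mathbb E\sum_{s<\tau}\epsilon/a_s\le\sum_s\mathbb P(s<\tau\le s+\ell)\le\ell. \tag{14}$$

In particular $\mathbb E\tau<\infty$.

Define $\psi$ on $(0,1]$ by $\psi(a)=\varphi(a/\epsilon)$ on $(\epsilon,2\epsilon]$ and by $\psi(a/2)=2\psi(a)$. The transition operator $\Pi$ of the chain satisfies $\Pi\psi=\psi+u$, where $u(a)=\frac12\psi(1-a/2)$. We have $\operatorname{Var}u=O(V\epsilon)$ and

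$$\bar u:=\int_0^1u=\int_{1/2}^1\psi=\int_\epsilon^{2\epsilon}\psi=\epsilon\int_1^2\varphi.$$

The value $\Pi^su(a)$ is an average over $2^s$ points, one in each closed dyadic interval of length $2^{-s}$. Thus $|\Pi^su-\bar u|\le2^{-s}\operatorname{Var}u$. The function $\Psi=\psi+\sum_{s\ge0}(\Pi^su-\bar u)$ therefore satisfies

$$\Psi=\psi+O(V\epsilon),\qquad\Psi(a)=O(V\epsilon/a),\qquad\Pi\Psi=\Psi+\bar u.$$

With $\vartheta=e^{-\theta\epsilon}$, optional stopping gives

$$\mathbb E[\vartheta^\tau\Psi(a_\tau)]=\Psi(a_0)+\mathbb E\sum_{s<\tau}\vartheta^s\big(\vartheta\bar u-(1-\vartheta)\Psi(a_s)\big).$$

Put $\Sigma=\epsilon\,\mathbb E\sum_{s=1}^\tau\vartheta^s$. By (14),

$$\mathbb E[\vartheta^\tau\varphi(a_\tau/\epsilon)]=\Sigma\int_1^2\varphi+O(V\epsilon\ell).$$

For $\varphi=1$ this reads $\mathbb E\vartheta^\tau=\Sigma+O(\epsilon\ell)$. Summing the geometric series gives $1-\mathbb E\vartheta^\tau=(\theta+O(\epsilon))\Sigma$. Hence $\Sigma=(1+\theta)^{-1}+O(\epsilon\ell)$. □

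The accuracy of the model at a point will be measured by

$$\mu=e^{-A}+e^{-|A-K|}+e^{-|2A-K-T|}+e^{A-K-T}.$$

We call a stopped model orbit *good* if it is finite, each of its stages satisfies

$$\sum_{\text{steps }s\text{ of stage }j}\mu_s\le\nu_j:=\exp(-T_j^{2/3}), \tag{15}$$

and each of its levels, including the final one, satisfies

$$|T_j-K/2|\ge K^{2/3}. \tag{16}$$

Condition (15) implies that the jump ending the stage is *regular*, by which we mean

$$T^{2/3}\le A-K\le T-T^{2/3}.$$

After a regular jump, (12) gives $T_+<A_+<2T_+$ and $T_+^{1/3}\ge T^{1/3}+1/4$. Consequently, for each fixed $C$ and uniformly over good orbits,

$$\sum_jC^j\nu_j=o(1/T_*). \tag{17}$$

**Lemma 4.2.** *The model orbit is good with probability $1-o(1)$, and $mT_*/K$ converges in distribution to the variable $W$ in (1).*

*Proof.* We condition on $\omega$, which fixes the numbers $\kappa_j$. The bounds below are uniform in $\omega$. We discard an orbit after an irregular jump.

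*Densities.* Let $\varphi_j(A,T)$ be the density, of total mass at most one, of the first point of stage $j$ with $A>T$. It is supported in $T<A\le2T$. For $T\le K/2$, let $\rho_j(A,T)$ be the sum of the densities of all points from which a step of stage $j$ is taken. Only in stage 0 can one point with $A\le T$ occur. It has $A=T+O(1)$ and adds a bounded term to $\rho_0$.

A value $A>T$ exceeds $K$ exactly when its tent image is below $2T$. So the past of a point within its stage is a backward tent orbit, stopped at its first visit to $(T,2T]$. Each inverse branch has slope $\pm1/2$. Thus, for almost every $A\in(T,K+T]$,

$$\rho_j(A,T)=\mathbb E\,\varphi_j(Ta_\tau/\epsilon,T),\qquad\epsilon=\frac T{K+T},\quad a_0=\frac A{K+T}. \tag{18}$$

By (12),

$$\varphi_{j+1}(A,T)\le\tfrac12\rho_j(K+T-A/2,\ A/2-\kappa_j). \tag{19}$$

The function $\varphi_0$ is bounded. It is supported where $|T-T_*|\le C$ and $A$ lies in two intervals of bounded length. Apply (18) and Lemma 4.1 to this bound, then (19), and then (18) and Lemma 4.1 again. We obtain

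$$\rho_0\le C/T_*,\qquad\rho_1\le C/T_*^2\qquad\text{for }A\ge K/4. \tag{20}$$

For all $A$ we have $\rho_0,\rho_1\le C$, and both vanish for $T>3T_*$.

Put $\phi(T)=\min\{T,\alpha K\}^{-7/4}$, with a small absolute constant $\alpha>0$. Suppose that $\rho_j\le M\phi(T)$ for $A\ge K$. Then (19) gives

$$\varphi_{j+1}(A,T)\le\big(\tfrac12+O(1/T_*)\big)M\phi(A/2).$$

If $T\ge2\alpha K$, then $\phi(A/2)=\phi(T)$ on the support, so (18) gives $\rho_{j+1}\le0.6M\phi(T)$. If $T<2\alpha K$, then $\epsilon\le2\alpha$ and $\phi(A/2)\le(2T/A)^{7/4}\phi(T)$. Moreover,

$$\frac12\int_1^2(2/v)^{7/4}\,dv=\frac43(2^{3/4}-1)<0.91.$$

For small $\alpha$, Lemma 4.1 then gives $\rho_{j+1}\le0.95M\phi(T)$ for $A\ge K$.

By (20), this induction starts at $j=1$ with $M=CT_*^{-1/4}$. Since $\rho_j\le\sup_A\varphi_j$ by (18), we conclude that, for all $A$,

$$\varphi_j,\ \rho_j\le C(0.95)^jT_*^{-1/4}T^{-7/4},\qquad j\ge2. \tag{21}$$

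*Good orbits.* The probability that stage $j$ is reached and violates (15) is at most

$$\iint\min\{1,\ \mu\exp(T^{2/3})\}\,\rho_j\,dA\,dT.$$

The integral of the first factor over $0\le A\le K+T$ is $O(T^{2/3})$. For $j=0,1$, the range $T-C\le A\le K/4$ contributes $o(1)$, and the range $A\ge K/4$ contributes $O(T_*^{-1/3})$ by (20). By (21), all the other stages together contribute at most

$$CT_*^{-1/4}\int_{T_*/2}^\infty T^{2/3-7/4}\,dT=O(T_*^{-1/3}).$$

Integrating the bound for $\varphi_j$ shows that (16) fails with probability $O(K^{1+2/3-7/4})=o(1)$.

Let $m_j$ be the number of steps in stage $j$, taken to be zero if the orbit has been discarded or stopped earlier. Then $\mathbb Em_j=\iint\rho_j<\infty$, and (21) gives

$$\frac{T_*}K\,\mathbb E\sum_{j\ge J}m_j\le C(0.95)^J,\qquad J\ge2. \tag{22}$$

So the retained orbits are almost surely finite, and the first assertion follows.

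*The limit law.* Fix $J$, $\delta$ and $\theta\ge0$, and give each step the weight $e^{-\theta T_*/K}$. This inserts the factor $e^{-\theta T_*\tau/K}$ into (18). Consider the operator taking the initial density $\varphi$ of a stage to the weighted density of $(A-K,T)$ at its last point. By Lemma 4.1, as $k\to\infty$ the image of $\varphi$ tends to

$$\frac1{1+\theta T_*/T}\cdot\frac1T\int\varphi(A',T)\,dA',\qquad0<A-K<T.$$

This holds in $L^1$ for bounded $\varphi$ with bounded support and uniformly bounded variation in $A$. The operators are $L^1$ contractions, so it holds for every integrable $\varphi$, and we may compose $J$ stages.

In the limit we obtain the chain $T_{j+1}=U_{j+1}T_j+\kappa_j$, discarded at irregular jumps, with $m_j/K$ replaced by $E_j/T_j$. Now let $\delta\to0$. The probability of discarding within $J$ stages is $O(JT_*^{-1/3})$, and $T_j/T_*\to U_1\cdots U_j$. Hence the Laplace transform of $(T_*/K)\sum_{j<J}m_j$ tends to that of the sum of the first $J$ terms of $W$. By (22) we may let $J\to\infty$. Integration over $\omega$ completes the proof. □

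A model orbit and a Newton orbit with the same starting point may separate exponentially. We therefore compare orbits with the same end point.

We say that the Newton orbit of $x$ *follows* a good model orbit $\xi_0,\dots,\xi_m$ if, for each $s\le m$, the point $\mathcal N^s(x)$ is defined, lies in the same orthant as the model point, and has $\xi$-distance less than $1/T_*$ from it.

**Lemma 4.3.** *Every good model orbit is followed by a Newton orbit with the same end point. Whenever the Newton orbit of $x$ follows a good orbit of length $m$, the Jacobian determinant of $\mathcal N^m$ at $x$, in the coordinates $\xi$, has modulus $2^m(1+o(1))$, uniformly.*

*Proof.* Take a point within distance $1/T_*$ of a model point $\xi_s$ of stage $j$. By (15) it has the same type, and $\mu\asymp\mu_s$. Put $t=e^{-T}$. Since $T-C\le A$ and $T\le K/2$, we have $r\asymp t$ and $1/k=O(t^2)$. Also

$$\mu=|h|+\min\{|z|,1/|z|\}+\min\{kh^2/t,\ t/(kh^2)\}+t/|z|.$$

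Thus Lemma 3.1 applies, and $\beta=O(\mu)$.

For types 1 and 2 we have $1/|z|\le\mu$, so (6) gives $p_+=p+O(\mu t)$. Furthermore,

$$\sigma\asymp|h|+t/|z|,\qquad r/k\asymp|h|\cdot t/|z|,\qquad Y=O(t^2/z^2).$$

For type 1 we have $t/|z|\le\mu|h|$, so $X=h^2(1+O(t))$ dominates. For type 2 we have $|h|\le\mu t/|z|$ and $|h|\le\sqrt{t/k}=O(t^{3/2})$. Then (8) gives $Y=z^{-2}Q(p)(1+O(\mu+\sqrt t))$, and $Y$ dominates.

For type 3 we have $|z|\le\mu$, $t\le\mu|z|$, $h=O(t^2)$ and $\sigma\asymp t$. Hence

$$p_+=zBp+O(\mu|z|t),\qquad Y=Q(Bp)(1+O(\mu)),\qquad X=O(t^4).$$

In all three cases one of $|X|,|Y|$ is $\asymp\sigma^2$. The other one, and the remainder in (7), are $O(\mu\sigma^2)$. In particular $|X-Y|=|h_+|(1+O(\mu))$.

By (13) and (17), the images under $\mathcal N$ and $\mathcal M$ lie in the same orthant. In the coordinates $\xi$, the error $\mathcal E=\mathcal N-\mathcal M$ and the determinant (9) satisfy

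$$\|\mathcal E_p\|\le C^{j+1}\mu_s,\qquad|\mathcal E_h|\le C\nu_j,\qquad|\det\mathcal N'|=2\big(1+O(C^{j+1}\mu_s)\big). \tag{23}$$

Multiplying the determinants and using (15) and (17) proves the second assertion.

For the first assertion, put $\xi'_m=\xi_m$ and construct $\xi'_s$ backwards. Let $\mathcal M_s$ be the branch of (11) used at step $s$. Its inverse is given by

$$\ln|h|=\tfrac12\ln|h_+|\quad\text{(type 1)},\qquad\ln|h|=-\tfrac12\ln|h_+|-T(p_+)-K\quad\text{(types 2 and 3)},$$

with $p=p_+$ for types 1 and 2, and $p=(khB)^{-1}p_+$ for type 3. The function $T$ is uniformly Lipschitz in $\xi$ near the orbit.

On the closed ball of radius $1/T_*$ about $\xi_s$, consider the continuous map

$$\xi\mapsto\mathcal M_s^{-1}\big(\xi'_{s+1}-\mathcal E(\xi)\big). \tag{24}$$

Let $\pi_s$ and $\pi'_s$ be the deviations of any of its values from $\xi_s$ in the $p$- and $h$-components. Let $\pi_{s+1}$ and $\pi'_{s+1}$ be those of $\xi'_{s+1}$ from $\xi_{s+1}$. For types 1 and 2, (23) gives

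$$\pi_s\le\pi_{s+1}+C^{j+1}\mu_s,\qquad\pi'_s\le\tfrac12\pi'_{s+1}+C\pi_s+C\nu_j.$$

For a jump it gives

$$\pi_s+\pi'_s\le C(\pi_{s+1}+\pi'_{s+1})+C^{j+1}\nu_j.$$

By (15), these recursions bound the deviations in stage $j$ by $D_j=C_1D_{j+1}+C_1^{j+1}\nu_j$, where $C_1$ is a constant and $D=0$ at the end point. Thus

$$D_j\le\sum_iC_1^{2i+1}\nu_i=o(1/T_*)$$

by (17). So at each step of the backward induction, (24) maps the ball into its interior. Brouwer's theorem gives a fixed point $\xi'_s$, and $\mathcal N(\xi'_s)=\xi'_{s+1}$. □

We can now prove the main result.

**Theorem 4.4.** *Let (P) have one constraint, with $n\ge2$ and $f,c\in\mathcal C^3$, and let (2) and (3) hold. Fix $\lambda\in\mathbb R$, and let $x$ be uniformly distributed in $\Omega_\delta(x^*)$. Then*

*(i) the undamped Newton method is well defined and converges with probability tending to one:*

$$\lim_{\delta\to0}\liminf_{k\to\infty}\mathbb P\big(\mathcal N^s(x)\to\hat x\text{ as }s\to\infty\big)=1;$$

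*(ii) for every $v>0$, with $W$ given by (1),*

$$\lim_{\delta\to0}\limsup_{k\to\infty}\left|\,\mathbb P\Big(N_k(x)\le v\,\frac{\ln k}{\ln(1/\delta)}\Big)-\mathbb P(W\le v)\right|=0.$$

*Proof.* Since $\mathbb EW=\sum_{j\ge0}(\ln2)^j<\infty$, (i) follows from (ii). As explained above, it suffices to prove (ii) for a box.

We first show that, if the Newton orbit of $x$ follows a good orbit of length $m$, then

$$m\le N_k(x)\le m+O(K^{1/3}). \tag{25}$$

Before step $m$ we have $|p|\ge C^{-1}k^{-1/2}$, which gives the left inequality.

Put $\epsilon_k=\exp(-K^{2/3})$. At step $m$, (12) and (16) show that $|z|$ is large and $kr^2=O(\epsilon_k^2)$. Whenever Lemma 3.1 applies, it gives $r_+=O(r)$ and $z_+=O(kr^2)$. So after one more step

$$kr^2\le\epsilon_k,\qquad|z|\le C\epsilon_k. \tag{26}$$

For small $|z|$, the lemma also gives $|p_+|+|h_+|=O(|z|r+r^2)$. Hence (26) persists, and $r_+\le O(\epsilon_k)r+1/k$. After $O(K^{1/3})$ steps we have $r\le2/k$. The next step gives $z=O(1/k)$, and the one after it gives $|p|+|h|=O(k^{-2})$. One application of (5) completes the proof of (25).

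It remains to compare volumes in the coordinates $\xi$. Let $\iota$ be a sequence of $m$ types. Let $\Gamma_\iota$ be the set of points of the box whose stopped model orbit is good and has this sequence of types. Let $\Gamma'_\iota$ be the open set of points whose Newton orbit follows one of these orbits.

By (15) and (16), both the types and the length $m$ can be read from the Newton orbit. So the sets $\Gamma'_\iota$ are pairwise disjoint.

Lemma 4.3 gives $\mathcal M^m(\Gamma_\iota)\subset\mathcal N^m(\Gamma'_\iota)$. The map $\mathcal M^m$ is injective on $\Gamma_\iota$ and has determinant $\pm2^m$. By the area formula,

$$2^m\operatorname{vol}\Gamma_\iota=\operatorname{vol}\mathcal M^m(\Gamma_\iota)\le\operatorname{vol}\mathcal N^m(\Gamma'_\iota)\le2^m(1+o(1))\operatorname{vol}\Gamma'_\iota, \tag{27}$$

uniformly in $\iota$. All the sets $\Gamma'_\iota$ lie within distance $1/T_*$ of the box, so their total volume outside it is $o(1)$.

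Sum (27) over the sequences with $m\le vK/T_*$, and separately over those with $m>vK/T_*$. Lemma 4.2 and (25) give

$$\mathbb P\big(N_k\le vK/T_*+O(K^{1/3})\big)\ge\mathbb P(W\le v)-o(1),$$

$$\mathbb P\big(N_k>vK/T_*\big)\ge\mathbb P(W>v)-o(1).$$

The distribution function of $W$ is continuous, and $K^{1/3}T_*/K\to0$ as $k\to\infty$. These two inequalities therefore prove (ii). □

## 5 Concluding remarks

Under (2) and (3), the ball of convergence shrinks like $1/k$ (Remark 2), while the basin of attraction still fills most of a small fixed neighbourhood. The price of the primal formulation is a step count of order $\ln k$, against $O(\ln\ln k)$ for the primal-dual system (Remark 1).

Condition (3) cannot simply be dropped. For $f=p^2/2$, $c=w+p^2/2$ and $\lambda=0$, the AL is a Rosenbrock function and $\nabla^2c$ is singular. The Newton map is

$$p_+=\frac{zp}{1+z},\qquad z_+=\frac{kp^2}{2(1+z)^2}.$$

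Direct substitution gives $N_k\le5$ for almost every fixed starting point and all large $k$. The term $h^2$ is absent here, so this standard example does not show the tent map.

The theorem concerns exact arithmetic, a random starting point, the stated order of limits, and one constraint. With $q\ge2$ constraints the law can differ. If the problem splits into $q$ independent blocks, each satisfying our assumptions, then Newton's method splits too, and the limit is the maximum of $q$ independent copies of $W$. For coupled constraints the direction of the vector $c(x)$ has dynamics of its own, and we leave that case open.
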